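# STABLE ERM FORMULATIONS FOR STOCHASTIC LINEAR VARIATIONAL INEQUALITIES: A CLASSIFICATION OF SEPARABLE RESIDUAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which residual functions make the expected residual minimization (ERM) formulation of a stochastic linear variational inequality stable under changes of the distribution. The feasible set is any finite power of a closed convex set $C\ne\mathbb R^d$ with nonempty interior. The residual is averaged over the factors and has a linearly growing Lipschitz constant, and the mean matrix has monotonicity modulus above a given $\mu\ge0$. First, we prove that optimal solutions can always be chosen continuously in the distribution if and only if the residual comes from the Fitzpatrick family of $\mu I+N_C$. Next, for every residual, we show that its multiplicative distance $\kappa$ to this family is exactly the best approximation ratio of a continuous decision rule. If $\kappa$ is finite, stochastic approximation attains this ratio up to a dimension-free error $O(N^{-1/2})$. Every smaller ratio needs a sample size growing with the dimension, and is NP-hard to attain. Finally, we compute $\kappa$ for the classical residuals. It is infinite for the natural, Fischer–Burmeister and D-gap residuals.

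*2020 Mathematics Subject Classification.* 90C15, 90C33, 90C31, 47H05.

*Key words and phrases.* Stochastic variational inequality, ERM formulation, quantitative stability, Fitzpatrick family, sample size, hardness of approximation.

## 1. Introduction

Fix a closed convex set $C\subsetneq\mathbb R^d$ with nonempty interior, and let $S=C^m\subset\mathbb R^n$, $n=md$. The stochastic linear variational inequality studied here asks for $x^*\in S$ with
$$
(x-x^*)^TF(x^*,\xi)\ge0\quad\forall x\in S,\qquad F(x,\xi):=M(\xi)x+q(\xi). \tag{1}
$$
The random vector $\xi\in\mathbb R^l$ has distribution $P$, and $M(\cdot),q(\cdot)$ are affine. A *problem* means a choice of $m$, $l$, $M(\cdot)$ and $q(\cdot)$.

Since one vector rarely solves all realizations of (1), the ERM formulation selects a residual function $\phi:C\times\mathbb R^d\to\mathbb R_+$ and solves
$$
\min_{x\in S}f_P(x):=\mathbb E_P[f(x,\xi)],\qquad f(x,\xi):=\frac1m\sum_{i=1}^m\phi\big(x_i,F_i(x,\xi)\big). \tag{2}
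$$
Here $x_i,F_i\in\mathbb R^d$ are the blocks of $x$ and $F$. We write $v(P)$ and $S_P^*$ for the optimal value and solution set. For $C=\mathbb R_+$ and a squared NCP function, (2) is the model of Chen and Fukushima [8]. For $m=1$ and the regularized gap function
$$
g_\alpha(a,b):=\sup_{y\in C}\Big\{(a-y)^Tb-\frac\alpha2\|a-y\|^2\Big\},
$$
it is the model of Luo and Lin [16].

Let $\mu_P$ be the least eigenvalue of the symmetric part of $\bar M_P:=\mathbb E_P[M(\xi)]$. For $\phi=g_\alpha$ with $0<\alpha<2\mu_P$, and under a boundedness assumption, Liu, Li and Xu [15] proved the estimate
$$
S_Q^*\subseteq S_P^*+\Psi_P(L\zeta_2(P,Q))\,\mathbb B \tag{3}
$$
in the Fortet–Mourier metric $\zeta_2$, together with rates for sampling. Their method follows [18]. The conditioning function $\Psi_P$ is unspecified and depends on $P$, so an estimate of this form does not exclude jumps of the solution.

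Other work also treats particular residuals or particular properties. Robustness for positive semidefinite mean matrices is studied in [10], and qualitative stability of risk-averse models in [7]. Agdeppa, Yamashita and Fukushima [1] gave sufficient conditions for convexity with the regularized gap and D-gap functions when $M(\xi)$ is uniformly positive definite. Chen, Wets and Zhang [9] showed that a model based on the gap function is convex when only the mean matrix is positive semidefinite; see also [23]. These results leave two questions open. Which residual functions give stable solutions? For the other residuals, how much optimality must be given up to obtain a stable decision?

We answer both questions for the class $\mu_P>\mu$, where $\mu\ge0$ is fixed. Definition 2.3 introduces a cone $\mathcal F_\mu$ of residuals derived from the Fitzpatrick family of $\mu I+N_C$, and the constant
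$$
\kappa=\inf\{\rho\ge1:\ \psi\le\phi\le\rho\psi\text{ for some }\psi\in\mathcal F_\mu\}\in[1,\infty].
$$
For residual functions in the sense of Definition 2.2 that satisfy the growth condition in Assumption 2.1, our results are as follows.

1. The solution sets of all problems admit continuous selections if and only if $\phi\in\mathcal F_\mu$. The same condition characterizes convexity, and lower semicontinuity of the solution sets (Theorem 3.5).
2. If $\kappa<\infty$, a locally Hölder continuous rule achieves $f_P(x(P))\le\kappa v(P)$. No continuous rules achieve a smaller ratio on all problems (Theorems 3.1 and 3.4).
3. If $\kappa<\infty$ and the data have bounded fourth moments, $N$ samples give expected residual at most $\kappa v(P)+O(N^{-1/2})$, uniformly in $m$ and $l$. Every smaller ratio requires at least order $\log n$ samples in the worst case, and is NP-hard with two scenarios (Theorems 4.2–4.4).
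4. We have $\kappa=\max\{1,\alpha/(2\mu)\}$ for $g_\alpha$ with $\alpha>0$, and $\kappa=\infty$ for the natural, Fischer–Burmeister and D-gap residuals. If $\mu=0$ and $C$ is unbounded, then $\kappa=\infty$ for every residual (Theorem 5.1).

In particular, for complementarity problems with positive definite mean matrix, no residual of the form (2) allows continuous decisions within a universal constant factor of the optimum. All negative results hold even when every realization $M(\xi)$ is positive definite. They are worst-case statements, and the bound on the data in our examples depends on $\phi$ and on the ratio to be excluded. Better ratios may be possible for a prescribed $m$ or a prescribed bound on $\|M(\xi)\|$, as in the D-gap result of [1].

Fitzpatrick's family [13, 6] has been used to construct gap functions [5] and learning losses [20]. To our knowledge, its necessity for stability and the exact ratio $\kappa$ are new. Our convexity argument uses the mean matrix as in [9]. Our lower bounds adapt the idea of turning a relaxation gap into a test on a product space [19], and the use of two-prover games for continuous programs [4].

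We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball, $d(\cdot,\cdot)$ for distance, $\operatorname{proj}$ for projection and $N_C$ for the normal cone. For vectors with $m$ blocks, put $\langle x,y\rangle=x^Ty/m$ and $|x|=\langle x,x\rangle^{1/2}$. Functions on $C\times\mathbb R^d$ are extended to such vectors by averaging over blocks, so $f(x,\xi)=\phi(x,F(x,\xi))$. Further, $t_\pm=\max\{\pm t,0\}$ componentwise, $\Delta_k$ is the probability simplex in $\mathbb R^k$, and $\operatorname{avg}$ is a uniform finite average.

Section 2 introduces $\kappa$ and gives its dual description. Section 3 treats stability, and Section 4 treats sampling and complexity. Section 5 evaluates $\kappa$, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1.** ([18]) Let $\mathcal G$ consist of the functions $g:\mathbb R^l\to\mathbb R$ satisfying $|g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}\|\xi-\xi'\|$. The second-order Fortet–Mourier metric is
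$$
\zeta_2(P,Q):=\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_Qg|.
$$

For a given problem, $\mathcal P_\mu$ denotes the set of distributions with finite second moment and $\mu_P>\mu$, equipped with $\zeta_2$. Both $\mu_P$ and $\mathbb E_P\|\xi\|^2$ are continuous in this metric. Put
$$
Z:=C\times\mathbb R^d,\qquad G:=\{(a,b)\in Z:(y-a)^Tb\ge0\ \ \forall y\in C\}.
$$
We fix a boundary point $a_0$ of $C$, a vector $\nu\ne0$ with $(a_0,\nu)\in G$, and an interior point $a_1=a_0+h$. Then $h^T\nu>0$.

**Definition 2.2.** A *residual function* is a locally Lipschitz function $\phi:Z\to\mathbb R_+$ that vanishes on $G$ and for which $\phi(z^j)\to0$ implies $d(z^j,G)\to0$.

From now on $\phi$ is a residual function. Only our positive results need the next condition.

**Assumption 2.1.** There is $K_0$ such that $|\phi(z)-\phi(z')|\le K_0(1+\|z\|+\|z'\|)\|z-z'\|$ on $Z$.

For example, let $\alpha>0$ and $y=\operatorname{proj}_C(a-b/\alpha)$. Then $(y,b-\alpha(a-y))\in G$ and $g_\alpha(a,b)\ge\frac\alpha2\|a-y\|^2$. Moreover, $\nabla g_\alpha(a,b)=(b-\alpha(a-y),a-y)$ grows linearly. Thus $g_\alpha$ is a residual function satisfying Assumption 2.1. The same holds for $g_0$ when $C$ is bounded, for the D-gap function, and for the natural and Fischer–Burmeister residuals and their squares; see [11] for these functions.

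**Definition 2.3.** Let $\Theta(a,b):=a^Tb-\mu\|a\|^2$. The cone $\mathcal F_\mu$ consists of the lower semicontinuous functions $\psi:Z\to\mathbb R_+$ that vanish on $G$ and for which $\psi-c\Theta$ is convex for some $c>0$. We set
$$
\kappa=\kappa_\mu(\phi):=\inf\{\rho\ge1:\psi\le\phi\le\rho\psi\text{ for some }\psi\in\mathcal F_\mu\},\qquad\inf\emptyset=\infty.
$$

In the variables $(a,a^*)=(a,\mu a-b)$, the convex function $\psi/c-\Theta$ majorizes $a^Ta^*$, with equality on the graph of $\mu I+N_C$. It therefore belongs to the Fitzpatrick family of that operator. Inequality (5) below is Fitzpatrick's minimality property [13]; compare the explicit formula in [20].

**Lemma 2.4.** *Let $\psi\in\mathcal F_\mu$ with constant $c$. Every convex combination $\bar z=\sum_it_iz_i$ in $Z$ satisfies*
$$
\psi(\bar z)\le\sum_it_i\psi(z_i)-c\sum_it_i\Theta(z_i-\bar z). \tag{4}
$$
*Moreover,*
$$
\psi\ge c\,g_{2\mu}. \tag{5}
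$$
*In particular, $\mathcal F_0$ is empty if $C$ is unbounded.*

*Proof.* Since $\Theta$ is a quadratic form, (4) is Jensen's inequality for $\psi-c\Theta$. For $z\in Z$, $z_0\in G$ and $0<t<1$, it gives
$$
0\le\psi(tz+(1-t)z_0)\le t\psi(z)-ct(1-t)\Theta(z-z_0).
$$
Divide by $t$, let $t\downarrow0$, and maximize over $z_0=(y,0)$ with $y\in C$. This proves (5). Finally, $g_0$ is finite on $Z$ only if $C$ is bounded. $\square$

The next lemma shows that $\kappa>\rho$ always has a finite certificate.

**Lemma 2.5.** *For every $\rho\ge1$, exactly one of the following holds.*

(i) *Some $\psi\in\mathcal F_\mu$ satisfies $\psi\le\phi\le\rho\psi$.*

(ii) *There are finite sets $T,\Omega$ and a map $z:T\times\Omega\to Z$ such that, with $\bar z(\tau):=\operatorname{avg}_\omega z(\tau,\omega)$,*
$$
\operatorname{avg}\Theta(z-\bar z)>0,\qquad\operatorname{avg}\phi(\bar z)>\rho\operatorname{avg}\phi(z). \tag{6}
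$$

*Consequently, if $\kappa<\infty$, then* (i) *holds with $\rho=\kappa$.*

*Proof.* By (4), the statements are incompatible. To each finite list $(z_i)$ in $Z$ with mean $\bar z$, associate the pair
$$
\Gamma=\big(\operatorname{avg}\Theta(z_i-\bar z),\ \phi(\bar z)-\rho\operatorname{avg}\phi(z_i)\big).
$$
Suppose that the convex hull of these pairs meets $(0,\infty)^2$. Then so does a convex combination with rational coefficients. Repeating entries gives the lists a common length, and repeating lists makes the coefficients equal. This yields (ii).

Otherwise, separation gives $s,t\ge0$, not both zero, with $s\Gamma_1+t\Gamma_2\le0$ for all lists. The list $(a_0,0),(a_1,(\mu+1)h)$ has $\Gamma_1>0$, so $t>0$. With $c=s/(t\rho)$, we obtain
$$
\phi(\bar z)/\rho-c\Theta(\bar z)\le\operatorname{avg}(\phi-c\Theta)(z_i).
$$
By continuity, this extends to arbitrary convex weights. Hence the lower semicontinuous convex envelope $\Phi$ of $\phi-c\Theta$ on $Z$ lies between $\phi/\rho-c\Theta$ and $\phi-c\Theta$. Thus $\psi=\Phi+c\Theta$ satisfies $\psi\le\phi\le\rho\psi$.

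If $c=0$, the zero set $G$ of $\psi$ would be convex. But $G$ contains $(a_0,\nu)$ and $(a_1,0)$ and not their midpoint. So $c>0$, and (i) holds.

The last assertion follows because (6) persists when $\rho$ is slightly increased. $\square$

## 3. Existence of stable solutions and quantitative stability analysis

We first construct a stable rule with ratio $\kappa$, and then prove that this ratio is optimal. When $\kappa<\infty$, fix $\psi\in\mathcal F_\mu$, with constant $c$, such that $\psi\le\phi\le\kappa\psi$. Put
$$
\tilde f_P(x):=\mathbb E_P[\psi(x,F(x,\xi))].
$$

**Theorem 3.1.** *Let Assumption 2.1 hold and $\kappa<\infty$. For every problem and every $P\in\mathcal P_\mu$, the function $\tilde f_P$ is strongly convex on $S$, and its unique minimizer $x(P)$ satisfies*
$$
f_P(x(P))\le\kappa v(P).
$$
*For each problem and each $R>0$, there is $\Lambda$ such that*
$$
|x(P)-x(Q)|\le\Lambda\,\zeta_2(P,Q)^{1/2} \tag{7}
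$$
*whenever $\mu_P,\mu_Q\ge\mu+1/R$ and the second moments of $P,Q$ are at most $R$.*

*Proof.* Assumption 2.1 gives $0\le\psi(z)\le\phi(z)\le K_1(1+\|z\|)^2$ for some $K_1$. So $\tilde f_P$ is finite, and it is lower semicontinuous by Fatou's lemma. Since $\Theta$ is affine in its second argument,
$$
\tilde f_P(x)=\mathbb E_P[(\psi-c\Theta)(x,F(x,\xi))]+c\langle x,(\bar M_P-\mu I)x+\mathbb E_Pq(\xi)\rangle.
$$
The first term is convex and the second is strongly convex. Hence $x(P)$ exists, is unique, and satisfies
$$
\tilde f_P(x)-\tilde f_P(x(P))\ge c(\mu_P-\mu)|x-x(P)|^2,\qquad x\in S. \tag{8}
$$
Also, $f_P(x(P))\le\kappa\min\tilde f_P\le\kappa v(P)$.

Applying (8) at a fixed point of $S$ shows that the minimizers occurring in (7) lie in one bounded set. The function $\psi(a,\cdot)$ is convex. With $r=1+\|(a,b)\|$, it takes values in $[0,4K_1r^2]$ on $b+r\mathbb B$, so its subgradients at $b$ have norm at most $4K_1r$. Therefore $\xi\mapsto\psi(x,F(x,\xi))$ belongs to $\Lambda_0\mathcal G$, with one $\Lambda_0$ for all $x$ in that bounded set. Adding (8) for $P$ and $Q$ gives
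$$
\frac{2c}R|x(P)-x(Q)|^2\le(\tilde f_P-\tilde f_Q)(x(Q))+(\tilde f_Q-\tilde f_P)(x(P))\le2\Lambda_0\zeta_2(P,Q).\qquad\square
$$

For the converse we need two lemmas. The first turns (6) into a simplex on which the residual is small at the vertices and large near the center.

**Lemma 3.2.** *Let $1\le\rho<\kappa$. There are $\mu'>\mu$, $\gamma\ge0$, $\gamma'>\rho\gamma$ and $K>0$ with the following property. For every $k\ge2$, there are an integer $m_0$, affinely independent points $Y_1,\dots,Y_k\in C^{m_0}$, and an affine map $H$ on $\mathbb R^{m_0d}$ whose matrix has symmetric part $\mu'I$, such that $\chi(X):=\phi(X,H(X))$ satisfies*
$$
\chi(Y_j)=\gamma,\qquad\chi\Big(\sum_j\lambda_jY_j\Big)\ge\gamma'-K\|\lambda\|\quad\forall\lambda\in\Delta_k. \tag{9}
$$

*Proof.* Take $z=(a,b)$ and $\bar z=(\bar a,\bar b)$ from (6). Set
$$
\gamma=\operatorname{avg}\phi(z),\qquad\gamma'=\operatorname{avg}\phi(\bar z),\qquad\sigma=\operatorname{avg}\|a-\bar a\|^2.
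$$
By (6), we have $\gamma'>\rho\gamma$, $\sigma>0$ and
$$
\mu':=\sigma^{-1}\operatorname{avg}(a-\bar a)^T(b-\bar b)>\mu.
$$
Index the $m_0$ blocks by $(\tau,\omega_1,\dots,\omega_k)\in T\times\Omega^k$. Let $(Y_j,b_j)$ have blocks $z(\tau,\omega_j)$, and let $(Y_0,b_0)$ have blocks $\bar z(\tau)$. Put $u_j=Y_j-Y_0$ and $v_j=b_j-b_0-\mu'u_j$. Independence of the coordinates $\omega_j$ and the definition of $\mu'$ give
$$
\langle u_i,u_j\rangle=\sigma\delta_{ij},\qquad\langle u_i,v_j\rangle=0\qquad(1\le i,j\le k).
$$
Thus the $Y_j$ are affinely independent. The linear map
$$
JX:=\sigma^{-1}\sum_j\big(\langle u_j,X\rangle v_j-\langle v_j,X\rangle u_j\big)
$$
is skew-symmetric and satisfies $Ju_j=v_j$. Define $H(X)=b_0+(\mu'I+J)(X-Y_0)$. Then $H(Y_j)=b_j$, so $\chi(Y_j)=\gamma$.

For $X=\sum_j\lambda_jY_j$, the blocks of $(X,H(X))$ are $\sum_j\lambda_jz(\tau,\omega_j)$. Their mean square distance from $\bar z(\tau)$ is $\|\lambda\|^2\operatorname{avg}\|z-\bar z\|^2$. Since $\phi$ is Lipschitz on the convex hull of the values of $z$, (9) follows with $K$ independent of $k$. $\square$

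The second lemma couples copies of this simplex by random linear constraints without changing the symmetric part of the matrix. Let $U$ be a nonempty finite set with $\#U$ elements, and let $k,B\ge2$ be integers. A *test* is a matrix $A$ with $B\#U$ rows, columns indexed by $U\times\{1,\dots,k\}$, entries in $[-1,1]$, and at most $B$ nonzero entries in each row and column. A *labeling* is a point of $\Delta_k^U$ all of whose components are vertices.

**Lemma 3.3.** *Let $1\le\rho<\kappa$, and take $\mu',\gamma,\gamma',K$ from Lemma 3.2. Fix a rational $p\in(0,1/2]$ and $\delta>0$ with $(1-p)\gamma'=\rho\gamma+4\delta$. For all $k,B\ge2$ and $W>0$, there are $\vartheta,L>0$ and an integer $m_*$ with the following property.*

*For every $U$, there are a problem with $m=m_*\#U$ and parameter $\xi=(\xi_0,A)$, and a continuous map $\lambda:S\to\Delta_k^U$, for which* (i)–(iii) *hold. Here $A$ is any random test with finitely many values, and under $P=P[A]$ the vector $\xi$ equals $0$ with probability $1-p$ and is otherwise distributed as $(1,A)$.*

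(i) *Every $M(\xi)$ has symmetric part $\mu'I$, and $\|M(\xi)\|+|q(\xi)|\le L$ almost surely.*

(ii) *If a labeling $\lambda^*$ satisfies $A\lambda^*\ge0$ almost surely, then $v(P)\le\vartheta\gamma$.*

(iii) *For every $x\in S$,*
$$
\frac{f_P(x)}\vartheta\ge\rho\gamma+2\delta-K\operatorname{avg}_u\|\lambda_u(x)\|+\frac W{\#U}\,\mathbb E\|(A\lambda(x))_-\|_1. \tag{10}
$$

*Proof.* **Step 1: a block that detects a violated inequality.** We claim that
$$
\eta:=\inf_{w\in C,\ t\ge1}\big\{\phi(w,\mu'(w-a_0))+\phi(w,\mu'(w-a_0)-t\nu)\big\}>0. \tag{11}
$$
Suppose that both terms tend to zero along $(w^j,t_j)$. Definition 2.2, applied to the first term, gives $(a^j,b^j)\in G$ with $a^j-w^j\to0$ and $b^j-\mu'(a^j-a_0)\to0$. Since $(a^j-a_0)^Tb^j\le0$ and $\mu'>0$, we get $a^j\to a_0$, and hence $w^j\to a_0$.

The second term now gives $(\hat a^j,\hat b^j)\in G$ with $\hat a^j\to a_0$ and $\hat b^j/t_j\to-\nu$. Passing to the limit in $(a_1-\hat a^j)^T\hat b^j/t_j\ge0$ yields $h^T\nu\le0$, a contradiction.

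**Step 2: construction.** Let $\Sigma=\operatorname{conv}\{Y_1,\dots,Y_k\}$. Choose an affine map $\beta:\mathbb R^{m_0d}\to\mathbb R^k$ with $\beta(Y_j)=e_j$, and let $K_\beta$ be its Lipschitz constant. Choose $t>0$ so small that $WB(1+BK_\beta)t\le\delta$ and
$$
\chi(X)\ge\chi(\operatorname{proj}_\Sigma X)-\delta\quad\text{if }X\in C^{m_0},\ d(X,\Sigma)\le t. \tag{12}
$$
By Hoffman's error bound and rescaling, there are affine functions $\ell^1,\dots,\ell^r$ that are nonnegative on $\Sigma$ and satisfy $\min_i\ell^i(X)\le-1$ whenever $d(X,\Sigma)>t$.

For $X=(X_u)_{u\in U}$ with $X_u\in\mathbb R^{m_0d}$, consider the $(r+B)\#U$ functions
$$
\xi_0\ell^i(X_u)\quad(i\le r,\ u\in U),\qquad\text{and the components of }\ t^{-1}A\,(\beta(X_u))_{u\in U}. \tag{13}
$$
Choose an integer $R$ with $p\eta R/m_0\ge\gamma'+WkB^2$. List each function in (13) $R$ times, and denote the resulting list by $\ell_i(X,\xi)$. Each $\ell_i$ is affine in $X$ and linear in $\xi$.

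Introduce one block $w_i\in C$ for each member of the list. For $x=(X,w)$, define
$$
F_X=(H(X_u))_{u\in U}-\sum_i\nu^T(w_i-a_0)\,\nabla_X\ell_i,\qquad F_{w_i}=\mu'(w_i-a_0)+\ell_i(X,\xi)\,\nu.
$$
Set $m_*=m_0+R(r+B)$, $\vartheta=m_0/m_*$ and $\lambda_u(x)=\beta(\operatorname{proj}_\Sigma X_u)$.

The data are affine in $\xi$, and the coupling between $X$ and $w$ is skew-symmetric. On the support of $P$, each $\ell_i$ involves at most $B$ of the vectors $X_u$, and each $X_u$ occurs in at most $R(r+kB)$ of the $\ell_i$. Thus the entries of $M$ and $q$, and the number of nonzero entries in each row and column of $M$, are bounded independently of $U$. This proves (i).

For (ii), take $X_u=\sum_j\lambda^*_{uj}Y_j$ and $w_i=a_0$. Almost surely all $\ell_i$ are nonnegative, so $(w_i,F_{w_i})\in G$. Hence $f_P(x)=\vartheta\gamma$.

**Step 3: the lower estimate.** Fix $x$ and write $\lambda=\lambda(x)$. Let $V=V(A)$ count the functions in (13) that are at most $-1$ at $\xi=(1,A)$. Since $1-p\ge p$ and $\phi\ge0$, (11) gives
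$$
\frac m{m_0}f_P(x)\ge(1-p)\sum_u\chi(X_u)+\frac{p\eta R}{m_0}\,\mathbb EV. \tag{14}
$$
Call $u$ bad if $d(X_u,\Sigma)>t$. For every value of $A$, at most $V$ indices are bad. Using (9) and (12) at the other indices, we obtain
$$
(1-p)\sum_u\chi(X_u)\ge\sum_u\big(\rho\gamma+3\delta-K\|\lambda_u\|\big)-\gamma'V. \tag{15}
$$
At most $kBV$ rows of $A$ either involve a bad index or are counted by $V$. Each of them contributes at most $B$ to $\|(A\lambda)_-\|_1$. Every other row contributes at most $(1+BK_\beta)t$. Therefore
$$
W\|(A\lambda)_-\|_1\le\delta\#U+WkB^2V. \tag{16}
$$
Take expectations in (15) and (16), insert them in (14), and use the choice of $R$. Division by $\#U$ gives (10). $\square$

A fixed point argument now forces every continuous rule to make a poor decision.

**Theorem 3.4.** *Let $1\le\rho<\kappa$. There are $\varepsilon>0$, a problem, and a compact family $\mathcal K\subset\mathcal P_\mu$ of two-point distributions such that every continuous map $\hat x:\mathcal K\to S$ satisfies*
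$$
f_P(\hat x(P))\ge\rho v(P)+\varepsilon\quad\text{for some }P\in\mathcal K.
$$

*Proof.* Choose $k\ge2$ with $K/\sqrt k\le\delta$. Apply Lemma 3.3 with $\#U=1$, $B=k$ and $W=2kK$. Let
$$
D=\{\theta\in\mathbb R^k:\mathbf 1^T\theta=0,\ \|\theta\|\le1\}.
$$
For $\theta\in D$, let $A_\theta$ have first row $-\theta_+^T$ and all other rows zero. Put $P_\theta=P[A_\theta]$. The map $\theta\mapsto P_\theta$ is $\zeta_2$-continuous, and we take $\mathcal K$ to be its image. Each $\theta\in D$ has a coordinate $\theta_j\le0$. Then $A_\theta e_j=0$, so $v(P_\theta)\le\vartheta\gamma$.

By Brouwer's theorem, the map
$$
\theta\mapsto\operatorname{proj}_D\big(\theta+\lambda(\hat x(P_\theta))-\mathbf 1/k\big)
$$
has a fixed point $\theta$. Write $\lambda=\lambda(\hat x(P_\theta))$. The vector $\lambda-\mathbf 1/k$ is orthogonal to $\mathbf 1$ and normal to $D$ at $\theta$, which leaves two cases.

If $\lambda=\mathbf 1/k$, then $K\|\lambda\|\le\delta$. Otherwise $\|\theta\|=1$ and $\lambda=\mathbf 1/k+s\theta$ with $s>0$. In that case
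$$
W\|(A_\theta\lambda)_-\|_1=W\theta_+^T\lambda\ge\frac{W\|\theta\|_1}{2k}\ge K\ge K\|\lambda\|.
$$
In both cases, (10) gives $f_{P_\theta}(\hat x(P_\theta))\ge\vartheta(\rho\gamma+\delta)$. Take $\varepsilon=\vartheta\delta$. $\square$

We can now classify the residuals for which the exact solutions are stable.

**Theorem 3.5.** *Under Assumption 2.1, the following are equivalent.*

(a) *$\phi\in\mathcal F_\mu$.*

(b) *For every problem and every $P\in\mathcal P_\mu$, the function $f_P$ is convex.*

(c) *For every problem, the sets $S_P^*$, $P\in\mathcal P_\mu$, are singletons $\{x(P)\}$ satisfying* (7).

(d) *For every problem, $P\mapsto S_P^*$ has nonempty values and is lower semicontinuous on $\mathcal P_\mu$. That is, $d(x,S_Q^*)\to0$ as $Q\to P$, for each $x\in S_P^*$.*

(e) *For every problem, $P\mapsto S_P^*$ has a continuous selection on $\mathcal P_\mu$.*

*Proof.* By Lemma 2.5, (a) is equivalent to $\kappa=1$. Theorem 3.1 shows that (a) implies (b) and (c), and (c) clearly implies (d).

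If $\kappa>1$, Theorem 3.4 with $\rho=1$ contradicts (e). Moreover, (9) gives $\chi(\operatorname{avg}_jY_j)>\operatorname{avg}_j\chi(Y_j)$ for large $k$, so the deterministic problem $F=H$ contradicts (b).

It remains to show that (d) implies (e). Consider first the problem whose parameter is $\xi=(M,q)$ itself. Let $x,y\in S_P^*$, let $\xi'=(I,-y)$, and put $P_t=(1-t)P+t\delta_{\xi'}$, where $\delta_{\xi'}$ is the point mass. Then $P_t\to P$ as $t\downarrow0$, and $P_t\in\mathcal P_\mu$ for small $t$. The point $y$ minimizes $f_P$ and is the only zero of $f(\cdot,\xi')$. Hence $S_{P_t}^*=\{y\}$, and (d) forces $x=y$.

The solution map of this problem is therefore single-valued, and by (d) it is continuous. Any other problem with the same $m$ is obtained by pushing distributions forward under an affine map, and this operation is $\zeta_2$-continuous. So (e) holds. $\square$

If (3) holds with a modulus that is locally independent of $P$, exchanging $P$ and $Q$ gives lower semicontinuity. Thus, under Assumption 2.1, solutions exist and satisfy a locally uniform version of (3) for all problems exactly when $\phi\in\mathcal F_\mu$.

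## 4. Rates of convergence and complexity

We say that a problem with distribution $P$ has *size at most $L$* if
$$
\mathbb E_P(\|M(\xi)\|+|q(\xi)|)^4\le L^4.
$$

### 4.1. A dimension-free rate of convergence

Although $f_P$ may be nonconvex, it satisfies a subgradient inequality up to the factor $\kappa$. This follows from the next lemma.

**Lemma 4.1.** *Let Assumption 2.1 hold and $\kappa<\infty$. There are $K_3>0$ and a Borel map $s:Z\to\mathbb R^{2d}$ such that $\|s(z)\|\le K_3(1+\|z\|)$ and*
$$
\phi(z')\ge\phi(z)/\kappa+s(z)^T(z'-z)+c\Theta(z'-z),\qquad z,z'\in Z. \tag{17}
$$

*Proof.* Fix $z$ and put $r=1+\|z\|$. The function $w\mapsto\psi(z+w)-c\Theta(w)$, extended by $+\infty$ outside $Z-z$, is proper and convex. By Assumption 2.1, it majorizes the finite concave function $\phi(z)/\kappa-K_2(r\|w\|+\|w\|^2)$, with $K_2$ independent of $z$. Separation gives an affine function between them:
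$$
\phi(z)/\kappa-K_2(r\|w\|+\|w\|^2)\le s_0+s^Tw\le\psi(z+w)-c\Theta(w).
$$
At $w=0$ we get $\phi(z)/\kappa\le s_0\le K_1r^2$, and (17) follows. If $s\ne0$, taking $w=-rs/\|s\|$ in the left inequality gives $\|s\|\le(K_1+2K_2)r$.

The set of vectors $s$ satisfying this bound and (17) is nonempty and has closed graph as a function of $z$. It therefore has a Borel selection [22, Chapter 14]. $\square$

Apply $s$ to each block of $(x,F(x,\xi))$, and collect the first and second components in $s',s''\in\mathbb R^n$. Put $D(x,\xi)=s'+M(\xi)^Ts''$. Given independent samples $\xi^1,\dots,\xi^N$ from $P$, set
$$
x^1=(a_0,\dots,a_0),\qquad x^{j+1}=\operatorname{proj}_S\big(x^j-\tau D(x^j,\xi^j)\big). \tag{18}
$$
The output $\hat x_N$ is $x^j$, where $j\in\{1,\dots,N\}$ is drawn independently with probability proportional to $\omega_j=(1+1/N)^{-j}$. The analysis follows robust stochastic approximation [17]. Inequalities with a multiplicative loss are used similarly for submodular maximization in [14].

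**Theorem 4.2.** *Let Assumption 2.1 hold, $\kappa<\infty$ and $L>0$. There are $\Lambda,\Lambda'>0$, depending only on $C,\phi,\mu,L$, such that* (18) *with $\tau=1/(\Lambda\sqrt N)$ satisfies*
$$
\mathbb Ef_P(\hat x_N)\le\kappa v(P)+\frac{\Lambda'}{\sqrt N}
$$
*for every problem and every $P\in\mathcal P_\mu$ of size at most $L$.*

*Proof.* All constants below depend only on $C,\phi,\mu,L$. We first find $y\in S_P^*$ with $|y-x^1|\le R$ for a constant $R$. If $\mu=0$, then $C$ is compact by Lemma 2.4, and this is immediate. If $\mu>0$, use (5) and test the supremum at $(x+x^1)/2$ to obtain
$$
f_P(x)\ge c\Big(\frac\mu4|x-x^1|^2-\frac12|x-x^1|\,|\mathbb E_PF(x^1,\xi)|\Big).
$$
Both $f_P(x^1)$ and $|\mathbb E_PF(x^1,\xi)|$ are bounded by constants, so again $y$ exists.

Average (17) over the blocks and over $\xi$. Since
$$
\mathbb E_P\Theta\big(y-x,M(\xi)(y-x)\big)\ge(\mu_P-\mu)|y-x|^2\ge0,
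$$
we get
$$
\langle\mathbb E_PD(x,\xi),y-x\rangle\le v(P)-f_P(x)/\kappa. \tag{19}
$$
Lemma 4.1 also gives $|D(x,\xi)|\le K_3(1+\|M(\xi)\|)(1+|x|+|F(x,\xi)|)$. Hence $\mathbb E_P|D(x,\xi)|^2\le\Lambda^2(1+|x-y|^2)$ for a constant $\Lambda$.

Put $d_j=1+\mathbb E|x^j-y|^2$ and $r_j=\mathbb Ef_P(x^j)/\kappa-v(P)$. Nonexpansiveness of the projection and (19) yield
$$
d_{j+1}\le(1+1/N)d_j-2\tau r_j.
$$
Multiplying by $\omega_j$ and summing gives $2\tau\sum_j\omega_jr_j\le d_1\le1+R^2$. Since $\sum_j\omega_j\ge N/e$, the assertion holds with $\Lambda'=e\kappa\Lambda(1+R^2)/2$. $\square$

One step of (18) uses two matrix–vector products, $m$ projections onto $C$, and $m$ evaluations of the fixed map $s$. For fixed $L$, the method is thus polynomial in $n$ and the inverse accuracy when these two fixed-dimensional maps are counted as unit operations.

### 4.2. Sample size below the ratio $\kappa$

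**Theorem 4.3.** *Let $1\le\rho<\kappa$. There are $L,\varepsilon,c_0>0$ with the following property. For every $N\ge1$, there are a problem of dimension $n\le e^{c_0N}$ and a finite family of distributions in $\mathcal P_\mu$, of size at most $L$, such that every estimator $\hat x\in S$ based on $N$ independent samples, randomized or not, satisfies*
$$
\mathbb Ef_P(\hat x)\ge\rho v(P)+\varepsilon
$$
*for some $P$ in the family.*

*Proof.* Choose $k\ge2$ with $K/\sqrt k\le\delta$, and identify the labels with $\mathbb Z_k$. Apply Lemma 3.3 with $U=\mathbb Z_k^{2N}$, $B=2k$ and $W=2K$. Then $n=dm_*k^{2N}$.

For $1\le i\le2N$ and $t\in\mathbb Z_k$, let $A_{i,t}$ be the test with rows
$$
\pm(\lambda_{u+e_i,\,j+t}-\lambda_{u,j}),\qquad u\in U,\ j\in\mathbb Z_k.
$$
For $y\in\mathbb Z_k^{2N}$, put $P_y=P[A_{i,y_i}]$ with $i$ uniformly distributed. The labeling $u\mapsto y^Tu$ satisfies all these tests. Hence $v(P_y)\le\vartheta\gamma$.

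Draw $y$ uniformly. The sample is determined by $N$ coin tosses, indices $i_1,\dots,i_N$, and the values $y_{i_1},\dots,y_{i_N}$. Condition on these and on the estimator's own randomness. Then $\lambda=\lambda(\hat x)$ is fixed, while at least $N$ coordinates $y_i$ remain uniform. For each such $i$, Jensen's inequality gives
$$
\operatorname{avg}_t\|(A_{i,t}\lambda)_-\|_1=\sum_{u,j}\operatorname{avg}_t|\lambda_{u+e_i,j+t}-\lambda_{u,j}|\ge\sum_u\|\lambda_u-\mathbf 1/k\|_1\ge\sum_u(\|\lambda_u\|-k^{-1/2}).
$$
The conditional expectation of the last term in (10) is therefore at least $K\operatorname{avg}_u\|\lambda_u\|-\delta$. It follows that
$$
\operatorname{avg}_y\mathbb Ef_{P_y}(\hat x)\ge\vartheta(\rho\gamma+\delta).
$$
Some $y$ gives the assertion with $\varepsilon=\vartheta\delta$. $\square$

### 4.3. Complexity below the ratio $\kappa$

We use the Label Cover theorem [2, 21] in its regular form [12]. An instance is a bipartite graph with vertex set $U$ and edge set $E$, regular on each side, with degrees between $1$ and $D_0$. Each edge $e=(u,u')$ carries a map $\pi_e:\{1,\dots,k\}\to\{1,\dots,k\}$. Labels $(j_u)$ satisfy $e$ if $\pi_e(j_u)=j_{u'}$. For every $\eta_0>0$, there are $k\ge2$ and $D_0$ for which it is NP-hard to distinguish the following cases:

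- some labeling satisfies every edge;
- every labeling satisfies at most a fraction $\eta_0$ of the edges.

**Theorem 4.4.** *Let $1\le\rho<\kappa$. There are $v_0\ge0$ and $L,\varepsilon>0$ such that it is NP-hard to distinguish*
$$
v(P)\le v_0\qquad\text{from}\qquad v(P)\ge\rho v_0+\varepsilon
$$
*for problems with two scenarios, $P\in\mathcal P_\mu$ and size at most $L$. The entries of the data lie in a fixed finite set, which can be taken rational when $C=\mathbb R_+$.*

*Proof.* Choose $\eta_0$ with $K\sqrt{2\eta_0}\le\delta$. This is possible before $k$ is chosen, because $K$ and $\delta$ do not depend on $k$. Take the corresponding $k,D_0$, and apply Lemma 3.3 with $B=2kD_0$ and $W=2K$.

Write $\pi_e\lambda_u$ for the image of the distribution $\lambda_u$ under $\pi_e$. Let $A$ have rows $\pm(\pi_e\lambda_u-\lambda_{u'})_j$ for all $e=(u,u')$ and $j$, padded with zero rows. Put $P=P[A]$. In the first case of Label Cover, $v(P)\le v_0:=\vartheta\gamma$.

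Consider the second case and any $\lambda\in\Delta_k^U$. Labels drawn independently from the $\lambda_u$ satisfy $e$ with probability $p_e=(\pi_e\lambda_u)^T\lambda_{u'}$. Hence $\operatorname{avg}_ep_e\le\eta_0$. Merging nonnegative coordinates does not decrease the Euclidean norm, so
$$
\|\lambda_u\|^2+\|\lambda_{u'}\|^2\le\|\pi_e\lambda_u\|^2+\|\lambda_{u'}\|^2=2p_e+\|\pi_e\lambda_u-\lambda_{u'}\|^2.
$$
Thus both $\|\lambda_u\|$ and $\|\lambda_{u'}\|$ are at most $\sqrt{2p_e}+\|\pi_e\lambda_u-\lambda_{u'}\|_1$. Averaging over the edges, and using regularity and $\#U\le2\#E$, gives
$$
\operatorname{avg}_u\|\lambda_u\|\le\sqrt{2\eta_0}+\frac2{\#U}\|(A\lambda)_-\|_1.
$$
By (10), $v(P)\ge\rho v_0+\vartheta\delta$.

All objects in Lemma 3.3 other than $U$ and $A$ are fixed, and $A$ has entries in $\{0,\pm1\}$. So the data have entries in a fixed finite set and are computed in polynomial time. If $C=\mathbb R_+$, take $a_0=0$ and $\nu=1$. The strict inequalities (6) allow a rational certificate, and then $H,\beta,t$ and the $\ell^i$ can all be chosen rational. $\square$

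## 5. The classical residual functions

The description of $\mathcal F_0$ below reflects the known uniqueness of the convex representation of a normal cone operator [3]. We include its short proof.

**Theorem 5.1.**

(i) *If $C$ is unbounded, then $\kappa_0(\phi)=\infty$ for every residual function. If $C$ is bounded, then $\mathcal F_0=\{cg_0:c>0\}$.*

(ii) *For $\alpha>0$, we have $\kappa_\mu(g_\alpha)=\max\{1,\alpha/(2\mu)\}$, interpreted as $\infty$ when $\mu=0$.*

(iii) *Suppose that $\phi$ is the squared norm of a locally Lipschitz map, or that $\phi\le\varpi(d(\cdot,G))$ for a finite nondecreasing function $\varpi$. Then $\kappa_\mu(\phi)=\infty$ for every $\mu\ge0$.*

*Proof.* (i) The unbounded case is in Lemma 2.4. Let $C$ be bounded and $\mu=0$. Then $g_0-\Theta=\max_{y\in C}(-y^Tb)$ is convex, so $g_0\in\mathcal F_0$.

Conversely, let $\psi\in\mathcal F_0$ have constant $c$. Fix $(a,b)\in Z$, and let $a'$ minimize $y^Tb$ over $C$. Both $(a,0)$ and $(a',b/t)$ lie in $G$ for $0<t<1$. By (4),
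$$
\psi((1-t)a+ta',b)\le c(1-t)(a-a')^Tb=c(1-t)g_0(a,b).
$$
Lower semicontinuity gives $\psi\le cg_0$, and (5) gives equality.

(ii) If $\alpha\le2\mu$, then
$$
(g_\alpha-\Theta)(a,b)=\sup_{y\in C}\Big\{-y^Tb+\mu\|a\|^2-\frac\alpha2\|a-y\|^2\Big\}
$$
is convex, so $\kappa=1$.

Let $\alpha>2\mu>0$ and $t=2\mu/\alpha$. Testing the supremum defining $g_\alpha$ at $a+t(y-a)$ gives $tg_{2\mu}\le g_\alpha\le g_{2\mu}$. Hence $\kappa\le\alpha/(2\mu)$.

Conversely, let $\psi\le g_\alpha\le\rho\psi$, where $\psi\in\mathcal F_\mu$ has constant $c$. For small $b$, we have $g_\alpha(a_1,b)=\|b\|^2/(2\alpha)$ and $g_{2\mu}(a_1,b)=\|b\|^2/(4\mu)$. So (5) gives $c\le2\mu/\alpha$. For small $s>0$, let $z_s$ be the midpoint of the points $(a_0,\nu)$ and $(a_0+sh,0)$ of $G$. Testing at $y=a_0$ and using (4), we find
$$
\frac s4h^T\nu-O(s^2)\le g_\alpha(z_s)\le\rho\psi(z_s)\le\rho c\,\frac s4h^T\nu+O(s^2).
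$$
Thus $\rho\ge1/c\ge\alpha/(2\mu)$.

If $\mu=0$, then $g_0(a_1,b)$ is at least a positive multiple of $\|b\|$. So $cg_0\le g_\alpha$ fails for every $c>0$, and $\kappa=\infty$ by (5).

(iii) If $\kappa<\infty$, then $\phi\ge cg_{2\mu}$ for some $c>0$. In the first case, $\phi(a_0+th,\nu)=O(t^2)$ as $t\downarrow0$, whereas
$$
g_{2\mu}(a_0+th,\nu)\ge th^T\nu-\mu t^2\|h\|^2.
$$
In the second case, $\phi(a_1,t\nu)\le\varpi(\|h\|)$ for all $t>0$, whereas
$$
g_{2\mu}(a_1,t\nu)\ge th^T\nu-\mu\|h\|^2\to\infty.
$$
Both cases are contradictory. $\square$

Part (iii) covers the squared minimum and Fischer–Burmeister functions of [8], their unsquared versions, and the D-gap function, which is bounded by a multiple of the squared natural residual [11].

The cone $\mathcal F_\mu$ also contains residuals other than regularized gap functions. For $C=\mathbb R_+$, $\mu>0$ and $\sigma\ge1/(4\mu)$, the residual $\phi(a,b)=ab_++\sigma b_-^2$ belongs to $\mathcal F_\mu$, because
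$$
(\phi-\Theta)(a,b)=\Big(\sqrt\mu\,a+\frac{b_-}{2\sqrt\mu}\Big)^2+\Big(\sigma-\frac1{4\mu}\Big)b_-^2
$$
is convex on $\mathbb R_+\times\mathbb R$.

## 6. Conclusions

For separable residuals satisfying Assumption 2.1, one constant governs the ERM formulation over the class $\mu_P>\mu$. The distance $\kappa$ from the residual to the Fitzpatrick cone is the optimal ratio for continuous decision rules and for dimension-free sampling, and every smaller ratio is NP-hard. Exact solutions are stable for all problems precisely when $\kappa=1$.

This explains the condition $\alpha<2\mu_P$ in [15, 16]: the function $g_\alpha$ belongs to $\mathcal F_\mu$ exactly when $\alpha\le2\mu$. If positive definiteness of the mean matrix is the only information available, the multiples of the classical gap function are the only stable choices on bounded sets, and there is no stable choice on unbounded sets. The optimal ratio under a prescribed bound on $\|M(\xi)\|$ remains open.
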